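\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hmargin=3cm,vmargin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}

\title[Remez inequality for spherical harmonics and worst-case observability]
{Remez inequality with sharp exponent for spherical harmonics and worst-case observability of the heat equation on the sphere}
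\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
It is shown that spherical harmonics of degree $\ell\geq3$ on $\sphere$, $d\geq3$, satisfy a Remez inequality with constant $(c/\gamma)^{\ell/2}$ on all sets of relative measure $\gamma$, where $c$ depends only on $d$. The exponent is optimal. As a consequence, for fixed time $T$ the logarithm of the largest null-control cost of the heat equation on the unit sphere, among all such sets, is asymptotic to $|\log\gamma|^2/(16T)$ as $\gamma\to0$. Tubes around great subspheres of codimension two attain this leading term, while caps do so only for $d=3$. The main tool is an inequality comparing the area of a sublevel set of a polynomial in two real variables with that of its leading form.
\end{abstract}
\maketitle

\section{Introduction and results}

The aim of this paper is to answer two related questions. The first is how badly a sensor of prescribed small volume can be placed if it is to observe heat flow on a sphere. It leads to the second, namely how small a single spherical harmonic can be on a set of prescribed volume.

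We always assume $d\geq3$. We write $\sigma$ for the normalized surface measure on the unit sphere $\sphere\subset\RR^d$, and $L^q$-norms on the sphere and its subsets refer to $\sigma$. Lebesgue measure is denoted by $|\cdot|$, and $c,c_1,c_2,\dots$ are positive constants that depend on $d$ alone. For a measurable $S\subset\sphere$ and $T>0$, let $\Cobs(S,T)$ be the smallest constant such that
\[
 \norm{\euler^{T\Delta}g}_{L^2(\sphere)}^2
 \leq \Cobs(S,T)^2\int_0^T\norm{\euler^{t\Delta}g}_{L^2(S)}^2\dd t
 \quad\text{for all}\quad g\in L^2(\sphere).
\]
By duality, this is also the cost of null-controllability in time $T$ with controls supported in $S$. Our starting point is the following result of \cite{DV22}. It is stated there for $\gamma$-thick sets, which include all sets with $\sigma(S)\geq\gamma$.

\begin{theorem}[Dicke, Veseli\'c]\label{thm:DV}
Let $\sigma(S)\geq\gamma>0$ and $1\leq q\leq\infty$. Every polynomial $f$ of degree at most $N$ satisfies
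\begin{equation}\label{eq:DV}
 \norm{f}_{L^q(\sphere)}\leq\Bigl(\frac{c_1}{\gamma}\Bigr)^{2N+1/q}\norm{f}_{L^q(S)}.
\end{equation}
Moreover, for all $T>0$,
\begin{equation}\label{eq:DVobs}
 \Cobs(S,T)^2\leq\frac{c_2}{T}\exp\Bigl(c_2\Bigl(\frac{|\log\gamma|^2}{T}+|\log\gamma|\Bigr)\Bigr).
\end{equation}
\end{theorem}

As emphasized in \cite{DV22}, the bound \eqref{eq:DVobs} depends on the volume of $S$ but not on its shape. Hence the supremum of $\Cobs(S,T)$ over all sets of a given volume is finite. We ask how large it is and which shapes come close to it. The order of \eqref{eq:DVobs} is tested in \cite{DV22} on spherical caps, but the relevant sets turn out to be the following ones.

\begin{definition}[Tubes of codimension two]
For $0<\gamma<1$ let
\[
 \Theta_\gamma=\{x\in\sphere\colon x_1^2+x_2^2\leq r^2\},
\]
where $r$ is chosen such that $\sigma(\Theta_\gamma)=\gamma$.
\end{definition}

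Our first main result identifies the coefficient of $|\log\gamma|^2/T$ in \eqref{eq:DVobs}. It does not depend on the dimension.

\begin{theorem}[Worst-case observability]\label{thm:heat}
Let $d\geq3$, $0<\gamma\leq1/2$, $L=|\log\gamma|$, and $T>0$. Every measurable $S\subset\sphere$ with $\sigma(S)\geq\gamma$ satisfies
\begin{equation}\label{eq:upper}
 \Cobs(S,T)^2\leq\frac1T\exp\Bigl(\frac{L^2}{8T}+c_3L\Bigl(1+\frac1T\Bigr)\Bigr),
\end{equation}
whereas
\begin{equation}\label{eq:lower}
 \Cobs(\Theta_\gamma,T)^2\geq\frac1T\exp\Bigl(\frac{L^2}{8T}-c_3L\Bigl(1+\frac1T\Bigr)\Bigr).
\end{equation}
In particular, uniformly for $T$ in bounded subsets of $(0,\infty)$,
\[
 \lim_{\gamma\to0}\ \frac{T}{|\log\gamma|^2}\,\log\sup_{\sigma(S)=\gamma}\Cobs(S,T)=\frac1{16}.
\]
\end{theorem}

By scaling, \eqref{eq:upper} and \eqref{eq:lower} hold on a sphere of radius $R$ with $T$ replaced by $T/R^2$ inside the exponentials.

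\begin{example}\label{ex:cap}
Let $K$ be a cap with $\sigma(K)=\gamma\leq1/2$. We check in Section~\ref{sec:discussion} that $\Cobs(K,T)$ obeys both \eqref{eq:upper} and \eqref{eq:lower} with $1/8$ replaced by $1/(2(d-1)^2)$. Thus caps are worst sensors to leading order on $\mathbb S^2$, but on no sphere of higher dimension.
\end{example}

The bound \eqref{eq:DVobs} is derived from \eqref{eq:DV} by the Lebeau-Robbiano method \cite{LR95}. The exponent in \eqref{eq:DV} cannot be lowered below $N$, and this is twice what we need, see Section~\ref{sec:discussion}. We therefore work with individual eigenspaces. Let $\cH_\ell$ be the space of complex-valued spherical harmonics of degree $\ell$. Our second main result reads as follows.

\begin{theorem}[Sublevel sets of spherical harmonics]\label{thm:sublevel}
Let $d\geq3$. For $\ell\geq3$ let $\beta_\ell\in[0,\infty]$ be the smallest constant such that
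\begin{equation}\label{eq:sublevel}
 \sigma\bigl(\{|Y|\leq\varepsilon^\ell\norm{Y}_{L^\infty(\sphere)}\}\bigr)\leq\beta_\ell\,\varepsilon^2
 \quad\text{for all}\quad Y\in\cH_\ell\setminus\{0\},\ \varepsilon>0.
\end{equation}
Then $(d-2)/2\leq\beta_\ell\leq c_4$ for all $\ell\geq3$, and $\limsup_{\ell\to\infty}\beta_\ell\leq2d$.
\end{theorem}

\begin{corollary}[Remez inequality for spherical harmonics]\label{cor:remez}
Let $d\geq3$, $\ell\geq3$, $1\leq q\leq\infty$, and $\sigma(S)\geq\gamma>0$. Then all $Y\in\cH_\ell$ satisfy
\begin{equation}\label{eq:remez}
 \norm{Y}_{L^q(\sphere)}\leq\Bigl(\frac{c_5}{\gamma}\Bigr)^{\ell/2+1/q}\norm{Y}_{L^q(S)}.
\end{equation}
For $S=\Theta_\gamma$ the best constant is at least $(2^{-d}/\gamma)^{\ell/2+1/q}$.
\end{corollary}

\begin{remark}
The restriction $\ell\geq3$ in Theorem~\ref{thm:sublevel} is necessary. For $Y=x_1$ and $Y=x_1x_2$ the left hand side of \eqref{eq:sublevel} has order $\varepsilon$ and $\varepsilon^2|\log\varepsilon|$, respectively, as $\varepsilon\to0$.
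\end{remark}

Multivariate Remez inequalities are commonly proved by restriction to one well-chosen line or great circle through a maximum point, as in \cite{BG73,DV22}. The power $\varepsilon^2$ in \eqref{eq:sublevel} reflects a codimension two phenomenon, and we obtain it by restricting to planes. The required planar inequality may be of independent interest.

\begin{theorem}[Area inequality]\label{thm:area}
Let $P\colon\RR^2\to\CC$ be a polynomial of degree $n\geq1$, and let $P_n$ be its homogeneous part of degree $n$. Then
\begin{equation}\label{eq:area}
 \bigl|\{|P|\leq1\}\bigr|\leq4^{1-1/n}\bigl|\{|P_n|\leq1\}\bigr|
 =4^{1-1/n}\int_0^\pi|P_n(\cos\theta,\sin\theta)|^{-2/n}\dd\theta.
\end{equation}
The constant is attained for every even $n$.
\end{theorem}

Let us compare these results with the literature. Laurent and L\'eautaud \cite{LL21} proved that the small time cost of observing from a ball of radius $r$ in a compact manifold is governed by $\exp(C|\log r|^2/T)$ at worst, and that this order occurs on the sphere. Their upper and lower constants do not match. Our proof of \eqref{eq:lower} is their argument with highest weight spherical harmonics, applied to tubes. The new part of Theorem~\ref{thm:heat} is the matching bound \eqref{eq:upper} for all measurable sets. More recently, Chen and Huang \cite{CH26} obtained Remez and observability inequalities on the sphere for fractal sets, with constants that depend on the set. The \emph{best} sensor of given volume, for randomized initial data, is studied in \cite{PTZ15}.

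For eigenfunctions with eigenvalue $E$ on a closed manifold, Logunov and Malinnikova \cite{LM18} proved a Remez inequality with exponent $C\sqrt E$ and unspecified $C$. On the sphere \eqref{eq:DV} gives the exponent $2\ell$ for $q=\infty$. To the best of our knowledge, the optimal value $\ell/2$ has not been established before. It has an algebraic counterpart: by a theorem of Ein and Musta\c{t}\u{a} \cite{EM01}, a square-free form of degree $\ell\geq2$ has log canonical threshold at least $2/\ell$. That theorem concerns the local integrability of negative powers of one polynomial and provides no constant that is uniform in the degree. Such uniformity is essential here, since the degrees that determine the cost are close to $|\log\gamma|/(4T)$.

Finally, Theorem~\ref{thm:area} is a real-variable analog of P\'olya's inequality \cite{Pol28}, which says that \eqref{eq:area} holds with constant $1$ for holomorphic polynomials. The area on the right hand side of \eqref{eq:area} is a classical quantity in the theory of Thue equations, see \cite{Bea94}.

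\section{Proofs}

We identify $Y\in\cH_\ell$ with its extension to a homogeneous harmonic polynomial on $\RR^d$. On all planes parallel to a given two-dimensional subspace, $Y$ has the same leading form. Theorem~\ref{thm:area} therefore reduces Theorem~\ref{thm:sublevel} to finding one great circle on which $|Y|^{-2/\ell}$ has bounded integral. The moment method then carries the result over to the heat equation.

We put $\lambda=(d-2)/2$, so that $-\Delta$ has the eigenvalue $\mu_\ell=\ell(\ell+2\lambda)$ on $\cH_\ell$. The standard facts on spherical harmonics that we use can be found in \cite{DX13}.

\subsection{Sweeping by lines and the proof of Theorem~\ref{thm:area}}

We first bound the first moment of a sublevel set on the line. The proof uses a signed variant of the function by which Pommerenke \cite{Pom60} computed the analytic capacity of subsets of $\RR$.

\begin{lemma}\label{lem:line}
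Let $p$ be a complex polynomial of degree $n\geq1$ with leading coefficient $a$, and let $E=\{s\in\RR\colon|p(s)|\leq1\}$. Then there is $m\in\RR$ such that
\[
 \int_E|s-m|\dd s\leq4\,(2|a|)^{-2/n}.
\]
\end{lemma}

\begin{proof}
Replacing $p(s)$ by $\operatorname{Re}(\bar a\,p(s)/|a|)$ for real $s$ can only enlarge $E$. Hence we may assume that $p$ has real coefficients and that $a>0$. The set $E$ is compact. Choose $m$ such that $\varphi(s)=\operatorname{sgn}(s-m)\indic_E(s)$ has integral zero, and put
\[
 M=\int_E|s-m|\dd s=\int_\RR s\,\varphi(s)\dd s,
 \qquad H(z)=\int_E\frac{\varphi(s)}{z-s}\dd s.
\]
Then $H$ is holomorphic on $\CC\setminus E$, and $H(z)=Mz^{-2}+O(z^{-3})$ at infinity. For $z=x+iy\notin E$ we have
\[
 |\operatorname{Im}H(z)|\leq\int_E\frac{|y|}{(x-s)^2+y^2}\dd s<\pi.
\]
Consequently, $F=\tanh(H/4)$ is holomorphic on $\CC\setminus E$ and $|F|<1$.

The compact set $Z=p^{-1}([-1,1])\subset\CC$ contains $E$. For $z\notin Z$ let $\Phi(z)$ be the solution of $\Phi+1/\Phi=2p(z)$ with $|\Phi|>1$. This function is holomorphic, $|\Phi(z)|\to1$ as $z$ approaches $Z$, and $\Phi(z)\sim2az^n$ at infinity. Thus $F^n\Phi^2$ extends holomorphically to infinity with value $(M/4)^n(2a)^2$, and the upper limit of its modulus at $Z$ is at most $1$. The maximum principle gives $(M/4)^n(2a)^2\leq1$.
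\end{proof}

If the points $m$ belonging to the lines through some fixed point all coincided with that point, polar coordinates would finish the proof. In general we let a line make a half turn while rotating at each instant about its own median. The formula for the swept area is the one underlying the planimeter. We write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$.

\begin{lemma}\label{lem:sweep}
Let $\Omega\subset\RR^2$ be open and let $w\colon[0,\pi]\to[0,\infty]$ be measurable. Suppose that
\[
 \inf_{m\in\RR}\int_\RR\indic_\Omega(se_\theta+te_\theta^\perp)\,|s-m|\dd s\leq w(\theta)
 \quad\text{for all}\quad\theta\in[0,\pi],\ t\in\RR.
\]
Then $|\Omega|\leq\int_0^\pi w(\theta)\dd\theta$.
\end{lemma}

\begin{proof}
Let $g\in C_c^\infty(\Omega)$ with $0\leq g\leq1$ be supported in the disc $B(0,\rho)$, and let $\eta>0$. For $\theta,t\in\RR$ the strictly positive density
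\[
 s\mapsto g(se_\theta+te_\theta^\perp)+\eta\,\euler^{-s^2}
\]
has a unique median $m(\theta,t)$. It lies in $[-\rho,\rho]$, and it is smooth in $(\theta,t)$ by the implicit function theorem. The median minimizes the first absolute moment of this density. For $g$ alone that moment is minimized at some $m'\in[-\rho,\rho]$. Comparing with $m'$, we get
\begin{equation}\label{eq:median}
 \int_\RR g(se_\theta+te_\theta^\perp)\,|s-m(\theta,t)|\dd s\leq w(\theta)+\eta(1+\sqrt\pi\rho),
 \qquad\theta\in[0,\pi].
\end{equation}

Consider the initial value problem
\[
 t'(\theta)=-m(\theta,t(\theta)),\qquad t(0)=t_0.
\]
Its solution exists on $[0,\pi]$ and depends continuously on $t_0$. Since $|t(\pi)+t(0)-2t_0|\leq\pi\rho$, we can choose $t_0$ such that $t(\pi)=-t(0)$. With this choice define
\[
 \Psi\colon[0,\pi]\times\RR\to\RR^2,\qquad\Psi(\theta,s)=se_\theta+t(\theta)e_\theta^\perp.
\]
This map is surjective. Indeed, for $x\in\RR^2$ the continuous function $\theta\mapsto x\cdot e_\theta^\perp-t(\theta)$ takes opposite values at $0$ and $\pi$, so it has a zero. Moreover,
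\[
 \partial_s\Psi=e_\theta,\qquad\partial_\theta\Psi=(s+t')e_\theta^\perp-te_\theta,
\]
so that $|\det D\Psi|=|s-m(\theta,t(\theta))|$. The area formula and \eqref{eq:median} yield
\[
 \int_{\RR^2}g\leq\int_0^\pi\!\!\int_\RR g(\Psi(\theta,s))\,|\det D\Psi|\dd s\dd\theta
 \leq\int_0^\pi w(\theta)\dd\theta+\pi\eta(1+\sqrt\pi\rho).
\]
Now let $\eta\to0$ and take the supremum over $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
The identity in \eqref{eq:area} follows by polar coordinates. If $P_n(e_\theta)\neq0$, then $s\mapsto P(se_\theta+te_\theta^\perp)$ has degree $n$ and leading coefficient $P_n(e_\theta)$ for every $t$. By Lemma~\ref{lem:line} we may apply Lemma~\ref{lem:sweep} to
\[
 \Omega=\{|P|<1\},\qquad w(\theta)=4^{1-1/n}|P_n(e_\theta)|^{-2/n}\in(0,\infty].
\]
This proves \eqref{eq:area}, because the zero set of the nonconstant polynomial $|P|^2-1$ has measure zero.

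For $n=2k$ let $P(x)=\mathcal T_k(2|x|^2-1)$, where $\mathcal T_k$ is the Chebyshev polynomial. Then $\{|P|\leq1\}$ is the unit disc and $P_n(x)=2^{n-1}|x|^n$, so both sides of \eqref{eq:area} equal $\pi$.
\end{proof}

\subsection{Choice of a great circle}

Let $Y\in\cH_\ell$ be real-valued with $\norm{Y}_{L^\infty(\sphere)}=1$. For orthonormal $u,v\in\RR^d$ we write
\[
 f_{u,v}(\theta)=Y(u\cos\theta+v\sin\theta)=\sum_{|k|\leq\ell}a_k(u,v)\euler^{ik\theta},
 \qquad I(u,v)=\frac1{2\pi}\int_0^{2\pi}|f_{u,v}(\theta)|^{-2/\ell}\dd\theta.
\]
The goal of this subsection is the following statement.

\begin{lemma}\label{lem:circle}
There are finite numbers $I_\ell$, $\ell\geq3$, depending only on $d$ and $\ell$, such that $I_\ell\to1$ as $\ell\to\infty$ and every $Y$ as above satisfies $I(u,v)\leq I_\ell$ for some orthonormal $u,v$.
\end{lemma}

For large $\ell$, harmonicity enters through the fact that the highest Fourier coefficient is only polynomially small on some great circle.

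\begin{lemma}\label{lem:top}
If $\ell$ is sufficiently large, depending only on $d$, then $|a_\ell(u,v)|\geq\ell^{-d}$ for some orthonormal $u,v$.
\end{lemma}

\begin{proof}
Let $C_\ell^\lambda$ be the Gegenbauer polynomial and put $G=C_\ell^\lambda/C_\ell^\lambda(1)$. By the Funk-Hecke formula, the mean of $Y$ over $\{y\in\sphere\colon x\cdot y=t\}$ equals $G(t)Y(x)$. Hence, with normalized Haar measure,
\[
 \int_{SO(d)}Y(Ux)Y(Uy)\dd U=G(x\cdot y)\norm{Y}_{L^2(\sphere)}^2,\qquad x,y\in\sphere.
\]
The coefficient of $\euler^{i\ell\theta}$ in $C_\ell^\lambda(\cos\theta)$ is $(\lambda)_\ell/\ell!$, and $C_\ell^\lambda(1)=(2\lambda)_\ell/\ell!$, where $(\cdot)_\ell$ is the rising factorial. For fixed orthonormal $u,v$ it follows that
\[
 \int_{SO(d)}|a_\ell(Uu,Uv)|^2\dd U
 =\frac{\norm{Y}_{L^2(\sphere)}^2}{2\pi}\int_0^{2\pi}G(\cos\theta)\euler^{-i\ell\theta}\dd\theta
 =\frac{(\lambda)_\ell}{(2\lambda)_\ell}\norm{Y}_{L^2(\sphere)}^2.
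\]
Here $(\lambda)_\ell/(2\lambda)_\ell\geq c\,\ell^{-\lambda}$. The addition theorem gives $\norm{Y}_{L^2(\sphere)}^2\geq1/\dim\cH_\ell\geq c\,\ell^{-2\lambda}$. Since $3\lambda<2d$, the claim follows.
\end{proof}

We combine this with the classical theorem of Erd\H{o}s and Tur\'an \cite{ET50}.

\begin{lemma}[Erd\H{o}s, Tur\'an]\label{lem:ET}
Let $Q(z)=\sum_{j=0}^nq_jz^j$ with $q_0q_n\neq0$. The number of zeros of $Q$ whose argument lies in a given arc $A$ differs from $n|A|/(2\pi)$ by at most
\[
 16\Bigl(n\log\frac{|q_0|+\dots+|q_n|}{|q_0q_n|^{1/2}}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
\emph{Large degrees.} Take $u,v$ from Lemma~\ref{lem:top} and drop them from the notation. Since $f$ is real and $|f|\leq1$, we have $|a_{-\ell}|=|a_\ell|\geq\ell^{-d}$ and $|a_k|\leq1$ for all $k$. Write
\[
 Q(z)=\sum_{|k|\leq\ell}a_kz^{k+\ell}=a_\ell\prod_{j=1}^{2\ell}(z-z_j),
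 \qquad\text{so that}\qquad|f(\theta)|=|Q(\euler^{i\theta})|.
\]
Let $A$ be an arc of length $\delta=\pi/100$. Call $z_j$ \emph{near} if its argument lies in the concentric arc of length $3\delta$. By Lemma~\ref{lem:ET} the number of near zeros is at most $3\ell/100+c\sqrt{\ell\log\ell}$, which is at most $\ell/8$ for large $\ell$. All other zeros satisfy $|\euler^{i\theta}-z_j|\geq\sin\delta$ for $\theta\in A$. H\"older's inequality, with exponent $\ell/8$ for each near zero, gives
\[
 \frac1{2\pi}\int_A|f|^{-4/\ell}\dd\theta
 \leq\frac{\ell^{4d/\ell}}{\sin^8\delta}
 \prod_{z_j\text{ near}}\Bigl(\frac1{2\pi}\int_0^{2\pi}|\euler^{i\theta}-z_j|^{-1/2}\dd\theta\Bigr)^{8/\ell}\leq c,
\]
because the integrals on the right are bounded uniformly in $z_j\in\CC$. Summing over $200$ arcs shows that $F=|f|^{-2/\ell}$ has bounded norm in $L^2(0,2\pi)$.

On the other hand, $F\geq1$, and Jensen's formula yields
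\[
 \frac1{2\pi}\int_0^{2\pi}\log F\dd\theta\leq-\frac2\ell\log|a_\ell|\leq\frac{2d\log\ell}{\ell}.
\]
Since $F-1\leq F\min\{1,\log F\}\leq F\sqrt{\log F}$, the Cauchy-Schwarz inequality implies
\[
 I(u,v)\leq1+c\sqrt{(\log\ell)/\ell}.
\]

\emph{A fixed degree $\ell\geq3$.} The polynomial $Y$ is square-free in $\RR[x_1,\dots,x_d]$, by a well-known argument going back to \cite{BC54}. Namely, if $Y=g^2h$ with $g$ nonconstant, then $\deg h<\ell$. Orthogonality of $\cH_\ell$ to polynomials of lower degree gives $0=\int Yh\dd\sigma=\int g^2h^2\dd\sigma$, so $Y=0$, a contradiction.

Choose $u\in\sphere$ with $Y(u)\neq0$. We regard $Y(tu+v)$ as a polynomial in $t$ whose coefficients are polynomials in $v\in u^\perp$. Its leading coefficient is $Y(u)$. By Gauss's lemma it is square-free over the field of rational functions of $v$, so its discriminant does not vanish identically. By homogeneity there is then a unit vector $v\perp u$ such that $t\mapsto Y(tu+v)$ has only simple roots. Hence $f_{u,v}$ has no multiple real zero.

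It follows that there are $\kappa>0$ and a neighborhood of $Y$ in which the restriction $\tilde f$ of every real $\tilde Y\in\cH_\ell$ to the same circle satisfies $|\tilde f|+|\tilde f'|\geq2\kappa$. For $0<s\leq\kappa$ we have $|\tilde f'|\geq\kappa$ on $\{|\tilde f|\leq s\}$, and $\tilde f$ takes each value in $[-s,s]$ at most $2\ell$ times per period. Therefore
\[
 \bigl|\{\theta\in[0,2\pi)\colon|\tilde f(\theta)|\leq s\}\bigr|\leq4\ell s/\kappa.
\]
Since $2/\ell<1$, the integrals of $|\tilde f|^{-2/\ell}$ are bounded uniformly on this neighborhood. The real elements of $\cH_\ell$ with norm $1$ form a compact set, so finitely many such neighborhoods cover them. This gives a finite $I_\ell$ for each of the remaining degrees.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sublevel} and Corollary~\ref{cor:remez}}

Let $Y\in\cH_\ell$ with $\ell\geq3$ and $\norm{Y}_{L^\infty(\sphere)}=1$. After multiplication by a unimodular constant, $\operatorname{Re}Y$ has norm $1$ as well, and its sublevel sets contain those of $Y$. So we may assume that $Y$ is real. Let $\Pi$ be the plane spanned by the vectors $u,v$ from Lemma~\ref{lem:circle}, and put
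\[
 E=\{x\in\RR^d\colon|Y(x)|\leq\varepsilon^\ell\}.
\]
For each $y\in\Pi^\perp$, the polynomial $z\mapsto\varepsilon^{-\ell}Y(y+z)$ on $\Pi$ has degree $\ell$ and leading form $\varepsilon^{-\ell}Y|_\Pi$. By Theorem~\ref{thm:area}, the slice $E\cap(y+\Pi)$ has area at most $4\pi I_\ell\,\varepsilon^2$.

Let $B^k$ denote the unit ball of $\RR^k$. By homogeneity, $E$ contains the segment from the origin to any point of $E\cap\sphere$. Fubini's theorem thus gives
\[
 \sigma(E\cap\sphere)\,|B^d|\leq|E\cap B^d|\leq4\pi I_\ell\,\varepsilon^2\,|B^{d-2}|.
\]
Since $|B^d|=2\pi|B^{d-2}|/d$, we conclude that $\beta_\ell\leq2d\,I_\ell$. This proves both upper bounds in Theorem~\ref{thm:sublevel}.

Now let $\sigma(S)\geq\gamma$ and take $\varepsilon^2=\gamma/(2c_4)$. By \eqref{eq:sublevel}, every nonzero $Y\in\cH_\ell$ satisfies $|Y|>\varepsilon^\ell\norm{Y}_{L^\infty(\sphere)}$ on a subset of $S$ of measure at least $\gamma/2$. Hence
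\[
 \norm{Y}_{L^q(\sphere)}\leq\norm{Y}_{L^\infty(\sphere)}
 \leq\Bigl(\frac{2c_4}\gamma\Bigr)^{\ell/2}\Bigl(\frac2\gamma\Bigr)^{1/q}\norm{Y}_{L^q(S)},
\]
which is \eqref{eq:remez}.

For the lower bounds we use $X_\ell(x)=(x_1+ix_2)^\ell\in\cH_\ell$ and the formula
\[
 \sigma(\{x_1^2+x_2^2\leq s\})=1-(1-s)^\lambda,\qquad0\leq s\leq1.
\]
Taking $s=\varepsilon^2\to0$ shows that $\beta_\ell\geq\lambda$. Since $\lambda\geq1/2$, the radius of $\Theta_\gamma$ satisfies $r^2=1-(1-\gamma)^{1/\lambda}\leq2\gamma$. Moreover, $|X_\ell|\geq2^{-\ell/2}$ on a set of measure $2^{-\lambda}$. Consequently, for all $\ell\geq0$,
\begin{equation}\label{eq:test}
 \norm{X_\ell}_{L^q(\sphere)}\geq2^{-\ell/2-\lambda/q},
 \qquad\norm{X_\ell}_{L^q(\Theta_\gamma)}\leq(2\gamma)^{\ell/2}\gamma^{1/q}.
\end{equation}
This gives the last assertion of Corollary~\ref{cor:remez}.\qed

\subsection{Moment method and the proof of Theorem~\ref{thm:heat}}

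The eigenvalues $\mu_\ell$ are far enough apart that the eigenspaces can be separated by integration in time. This is the moment method of Fattorini and Russell \cite{FR71}. Bounds of the following type are standard in that context, and we include a proof for completeness.

\begin{lemma}\label{lem:moment}
For every integer $\ell\geq0$ and every $0<\tau\leq1$ there is $\vartheta_\ell\in L^\infty(0,\tau)$ such that
\[
 \int_0^\tau\vartheta_\ell(t)\euler^{-\mu_kt}\dd t=\delta_{k\ell}\quad\text{for all}\quad k\geq0,
 \qquad\norm{\vartheta_\ell}_{L^\infty(0,\tau)}\leq\euler^{c_6(\ell+1/\tau)}.
\]
\end{lemma}

\begin{proof}
Put $\nu_k=\mu_k+\lambda^2=(k+\lambda)^2$ and
\[
 W(z)=\prod_{k\geq0,\,k\neq\ell}\Bigl(1+\frac z{\nu_k}\Bigr)=\sum_{j\geq0}w_jz^j.
\]
Since $\nu_k\geq(k+1/2)^2$, comparison with the product for $\cosh(\pi\sqrt z)$ shows that
\[
 0\leq w_j\leq\frac{\pi^{2j}}{(2j)!}\leq\frac{10^j}{(j!)^2}.
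\]
Writing the partial products in terms of the Gamma function, we also find
\[
 |W(-\nu_\ell)|=\prod_{k\neq\ell}\frac{|k-\ell|\,(k+\ell+2\lambda)}{(k+\lambda)^2}
 =\frac{\Gamma(\lambda)^2\,(\ell+\lambda)\,\ell!}{2\,\Gamma(\ell+2\lambda)}\geq\euler^{-c(\ell+1)}.
\]

Let $J=\ell+\lceil320/\tau\rceil$ and $b_j=160/(J+j)^2$ for $j\geq0$, so that $\sum_jb_j\leq320/J\leq\tau$. By \cite[Theorem~1.3.5]{Hor90}, the infinite convolution $\psi$ of the functions $b_j^{-1}\indic_{(0,b_j)}$ is a smooth probability density supported in $[0,320/J]$, and
\[
 \norm{\psi^{(j)}}_{L^\infty(\RR)}\leq\frac{2^j}{b_0\cdots b_j}\leq J^24^J\,\frac{(j!)^2}{20^j}.
\]
In the last step we used $J(J+1)\cdots(J+j)\leq J\,j!\,2^{J+j}$. Hence $\chi=\sum_j(-1)^jw_j\psi^{(j)}$ converges uniformly and $|\chi|\leq2J^24^J$. Integration by parts gives
\[
 \int_0^\tau\chi(t)\euler^{-\nu_kt}\dd t=W(-\nu_k)\int_0^\tau\psi(t)\euler^{-\nu_kt}\dd t.
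\]
This vanishes for $k\neq\ell$. For $k=\ell$ it is a number $D$ with
\[
 |D|\geq|W(-\nu_\ell)|\,\euler^{-320\nu_\ell/J}\geq\euler^{-c(\ell+1)}.
\]
The function $\vartheta_\ell(t)=\euler^{-\lambda^2t}\chi(t)/D$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $L\geq\log2$ and $\alpha,b>0$. Suppose that the measurable set $S\subset\sphere$ satisfies
\begin{equation}\label{eq:hyp}
 \norm{Y}_{L^2(\sphere)}^2\leq\euler^{(\alpha L+b)\ell+bL}\norm{Y}_{L^2(S)}^2
 \quad\text{for all}\quad\ell\geq0,\ Y\in\cH_\ell.
\end{equation}
Then there is $C$, depending only on $d,\alpha,b$, such that for all $T>0$
\[
 \log\bigl(T\,\Cobs(S,T)^2\bigr)\leq\frac{\alpha^2L^2}{8T}+CL\Bigl(1+\frac1T\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau=\min\{T,1\}$ and expand $g=\sum_\ell Y_\ell$ with $Y_\ell\in\cH_\ell$. By Lemma~\ref{lem:moment} we have $Y_\ell=\int_0^\tau\vartheta_\ell(t)\euler^{t\Delta}g\dd t$ in $L^2(\sphere)$. Restricting this identity to $S$ gives
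\[
 \norm{Y_\ell}_{L^2(S)}^2\leq\euler^{2c_6(\ell+1/\tau)}\int_0^T\norm{\euler^{t\Delta}g}_{L^2(S)}^2\dd t.
\]
We insert this and \eqref{eq:hyp} into $\norm{\euler^{T\Delta}g}_{L^2(\sphere)}^2\leq\sum_\ell\euler^{-2T\ell^2}\norm{Y_\ell}_{L^2(\sphere)}^2$. With $B=\alpha L+b+2c_6$ we obtain
\[
 \Cobs(S,T)^2\leq\euler^{bL+2c_6/\tau}\sum_{\ell\geq0}\euler^{B\ell-2T\ell^2}
 \leq\euler^{bL+2c_6/\tau}\Bigl(1+\sqrt{\frac\pi{2T}}\Bigr)\euler^{B^2/(8T)},
\]
where the Gaussian sum was bounded by the maximum plus the integral. Since $L\geq\log2$ and $1/\tau\leq1+1/T$, there is $C'=C'(d,\alpha,b)$ such that
\begin{equation}\label{eq:noT}
 \log\Cobs(S,T)^2\leq\frac{\alpha^2L^2}{8T}+C'L\Bigl(1+\frac1T\Bigr).
\end{equation}
For $T\leq T_0:=1+L$ we have $\log T\leq L$, and the claim follows.

Let $T>T_0$. Since the semigroup is contractive, we have
\[
 \norm{\euler^{T\Delta}g}_{L^2(\sphere)}^2
 \leq\Cobs(S,T_0)^2\int_{(j-1)T_0}^{jT_0}\norm{\euler^{t\Delta}g}_{L^2(S)}^2\dd t
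 \quad\text{for}\quad1\leq j\leq\lfloor T/T_0\rfloor.
\]
Averaging over $j$ yields $T\,\Cobs(S,T)^2\leq2T_0\,\Cobs(S,T_0)^2$. By \eqref{eq:noT} the right hand side is at most $\euler^{CL}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Let $\sigma(S)\geq\gamma=\euler^{-L}$ and $Y\in\cH_\ell\setminus\{0\}$. The quotient $\norm{Y}_{L^2(\sphere)}^2/\norm{Y}_{L^2(S)}^2$ is at most $(c_5/\gamma)^{\ell+1}$ if $\ell\geq3$, by Corollary~\ref{cor:remez}. It is at most $(c_1/\gamma)^9$ if $\ell\leq2$, by \eqref{eq:DV}. Thus \eqref{eq:hyp} holds with $\alpha=1$ and some $b$ depending only on $d$, and Lemma~\ref{lem:transfer} proves \eqref{eq:upper}.

For the lower bound we take $g=X_\ell$, as in \cite{LL21}. By \eqref{eq:test},
\[
 T\,\Cobs(\Theta_\gamma,T)^2
 \geq\euler^{-2T\mu_\ell}\frac{\norm{X_\ell}_{L^2(\sphere)}^2}{\norm{X_\ell}_{L^2(\Theta_\gamma)}^2}
 \geq\exp\bigl((\ell+1)L-2T\ell^2-4\lambda T\ell-\ell\log4-\lambda\log2\bigr).
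\]
For $\ell=\lfloor L/(4T)\rfloor$ the exponent is at least $L^2/(8T)-L/(2T)-2\lambda L$. This proves \eqref{eq:lower}. The limit formula follows from the two bounds.
\end{proof}

\section{Discussion of bands, caps, and tubes}\label{sec:discussion}

We first explain why it was necessary to separate the eigenspaces. The equatorial band $\{|x_d|\leq r\}$ of measure $\gamma$ has $r\leq c\gamma$. On this band the polynomial $x_d^N$ is bounded by $(c\gamma)^N$, so the exponent in \eqref{eq:DV} cannot be smaller than $N$. Even if it is inserted into Lemma~\ref{lem:transfer}, the exponent $N$ corresponds to $\alpha=2$ and produces $1/2$ in place of $1/8$. The loss occurs because a sum of eigenfunctions may vanish to high order along a hypersurface, whereas a single eigenfunction can do so only in codimension at least two.

Next we verify Example~\ref{ex:cap}. Let $K$ be the cap with center $p=(0,\dots,0,1)$, geodesic radius $r\leq\pi/2$, and measure $\gamma=\euler^{-L}$. Then $|\log(1/r)-L/(d-1)|\leq c$. Expand $Y\in\cH_\ell$ into homogeneous harmonic polynomials in $x-p$. These have degree at most $\ell$ and are orthogonal on balls centered at $p$, so
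\[
 \int_{B(0,1)}|Y|^2\leq\int_{B(p,2)}|Y|^2\leq\Bigl(\frac8r\Bigr)^{2\ell+d}\int_{B(p,r/4)}|Y|^2.
\]
The ball $B(p,r/4)$ lies in $B(0,2)$ and in the cone over $K$. By homogeneity,
\[
 \norm{Y}_{L^2(\sphere)}^2\leq(16/r)^{2\ell+d}\norm{Y}_{L^2(K)}^2.
\]
Hence Lemma~\ref{lem:transfer} applies with $\alpha=2/(d-1)$ and gives the coefficient $\alpha^2/8=1/(2(d-1)^2)$. Conversely, $|X_\ell|\leq r^\ell$ on $K$, so \eqref{eq:test} shows that
\[
 T\,\Cobs(K,T)^2\geq2^{-\lambda}(2r^2)^{-\ell}\euler^{-2T\mu_\ell}.
\]
The choice $\ell=\lfloor\alpha L/(4T)\rfloor$ gives the matching lower bound.

Finally, tubes are extremal here in the sense of the leading term in Theorem~\ref{thm:heat} and of the exponent in Corollary~\ref{cor:remez}. We do not know whether they maximize $\Cobs(S,T)$ exactly for fixed $\gamma$ and $T$, or whether every set with the same leading term must be close to a tube. For large $\ell$, Theorem~\ref{thm:sublevel} places $\beta_\ell$ between $(d-2)/2$ and $2d+o(1)$. It remains open whether $\beta_\ell$ converges to $(d-2)/2$, the value given by the tube.

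\end{document}
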